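# Causal survival embeddings under heavy censoring: sharp stochastic error and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Meixide and Matabuena estimate the kernel mean embedding of a counterfactual survival distribution by ridge regression with Kaplan–Meier weights. Their main theorem bounds the stochastic error by $n^{-1/2}\varepsilon^{-1}$ when the probability $G$ of remaining uncensored is bounded away from zero, and it leads to rates no faster than $n^{-1/4}$. We assume only that $1/G(T)$ has a finite moment of some order $q\in(0,\infty]$. We first find the exact worst-case order of their stochastic error, which is $(n\varepsilon)^{-1/2}$ for bounded weights and equals their bound at $q=1$. We then construct a recursive estimator and prove lower bounds that show how censoring, covariate shift and smoothness jointly determine the best possible rate. Under a Hilbert–Schmidt source condition we obtain the minimax exponent for all parameter values, and the rate up to constants whenever censoring is the limiting factor. The same holds under the weaker source condition of the original paper, outside one explicit square of smoothness values.

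## 1 Introduction

In an observational study with a survival endpoint, a natural question is how long the treated patients would have survived under control. Two sampling mechanisms stand in the way: the arms have different covariate distributions, and long survival times tend to be censored. They can reinforce each other, because the few controls who resemble the treated may also be the ones whose events are rarely seen.

García-Meixide and Matabuena (2023), hereafter GM, address both by adding Kaplan–Meier weights to the counterfactual mean embedding of Muandet et al. (2021). For ridge parameter $\varepsilon$, their Theorem 3 bounds the stochastic error by $O_p(n^{-1/2}\varepsilon^{-1})$. Let $\alpha$ measure the smoothness of the covariate density ratio and $\beta$ that of the conditional mean embedding. For $\alpha+\beta\le1$, their Corollary 2 gives the rate

$$n^{-(\alpha+\beta)/\{2(1+\beta+\max(\alpha,1-\alpha))\}}.\tag{1.1}$$

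Their proof needs $G(t)=P(C\ge t)$ to be bounded away from zero over the range of the survival time $T$. This fails whenever $T$ is unbounded and the censoring time $C$ is finite. We replace it by the condition $E\,G(T)^{-q}<\infty$ for some $q>0$, with $q=\infty$ standing for bounded weights.

### 1.1 Our results and contributions

Define

$$\theta=\frac q{1+q},\qquad a=\frac1{2\max(1,q)},\qquad \gamma=\theta\Big(\frac12+a\Big)=\min\Big(\theta,\frac12\Big),$$

$$b=\max\Big(\beta,\frac12\Big),\qquad \kappa=\gamma\,\frac{\min(\alpha,a)+b}{a+b},$$

with $\theta=1$ and $a=0$ if $q=\infty$. Written out, $\kappa$ takes the following values.

| | $q\le1$ | $q\ge1$ |
|---|---|---|
| $\alpha\ge a$ | $\theta$ | $1/2$ |
| $\alpha<a,\ \beta\le1/2$ | $\theta(\alpha+1/2)$ | $\theta(\alpha+1/2)$ |
| $\alpha<a,\ \beta>1/2$ | $\theta(\alpha+\beta)/(\beta+1/2)$ | $(\alpha+\beta)/(2\beta+1/q)$ |

- **The sharp form of GM's theorem.** Their estimator has stochastic error of order at most $n^{-\gamma}\varepsilon^{-1/2-a}$, and this order is attained for every $q$ (Theorem 1).

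- **A faster estimator.** A recursive estimator has root mean squared error of order at most $n^{-\min(\kappa,\alpha+\beta)}$, with no logarithmic factor and no assumption on eigenvalue decay (Theorem 2). Its weights are not truncated, and it needs no tuning in the first two rows of the table. There is one exception: under GM's version of the smoothness condition, $\beta$ is replaced by $(2-4\alpha)\beta$ when $1/4<\alpha<1/2$ and $\beta<1/4$. For $q=\infty$ our exponent is always at least twice that in (1.1).

- **Optimality.** No estimator improves on $n^{-\kappa}$, for any covariate kernel of rank at least two. With Gaussian kernels, none improves on the exponent $\alpha+\beta$ either (Theorem 3). In particular, if $q\min(1,2\alpha)<1$, no smoothness of the outcome model restores the rate $n^{-1/2}$.

### 1.2 Other related work

For uncensored outcomes, one-step estimators of counterfactual embeddings reach $n^{-1/2}$ under strong positivity and conditions on nuisance rates (Luedtke and Chung, 2024; Zenati et al., 2025). Westling et al. (2024) obtain analogous results for survival curves, allowing covariate-dependent censoring, on intervals where the censoring weights are bounded.

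Linear functionals of kernel ridge regression are studied by Hirshberg et al. (2019) and Tuo and Zou (2024). The closest minimax theory is that of Mou et al. (2023), who dispense with overlap for an uncensored scalar outcome whose regression function lies in the reproducing kernel Hilbert space (RKHS). Here the regression function may lie outside it, and the censoring weights are unknown and may have infinite variance.

Several of our tools are established ones. The estimator combines the synthetic responses of Koul et al. (1981) with averaged kernel stochastic approximation (Dieuleveut and Bach, 2016), in the tail-averaged form studied by Mücke et al. (2019). That a linear plug-in estimator has a bias of product form is familiar from series estimation; see Newey and Robins (2018). Our Kaplan–Meier bounds build on the martingale methods of Gill (1983) and Akritas (2000). The second lower bound adapts a moment-matching construction of Zeng et al. (2024).

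### 1.3 Organisation of the paper

Sections 2 and 3 introduce the data and the target, and Section 4 the two estimators. Section 5 contains the assumptions and the main results. Section 6 lists what remains open. Auxiliary results are proved in the Appendix.

## 2 Preliminaries

Let $(X,T,C)\in\mathcal X\times(0,\infty)^2$ be the covariates, survival time and censoring time of a control. We observe $X$, $T^*=\min(T,C)$ and $\Delta=1\{T\le C\}$. The covariate laws of the control and treated arms are $P_0$ and $P_1$. We write $F$ for the law of $T$, $S(t)=P(T>t)$ and $G(t)=P(C\ge t)$.

The data are $n$ controls $(X_i,T_i^*,\Delta_i)$ and $n$ treated covariate vectors $X_j^1$. For a scalar or Hilbert-valued function on $\mathcal X$, $\|\cdot\|_r$ is the $L^r(P_0)$ norm. For $0\le c\le1/2$ put

$$\frac1{p(c)}=\frac12-c,\qquad \delta_c=n^{-\theta(1/2+c)}.$$

Constants hidden in $\lesssim$ depend only on $\alpha,\beta,q$ and the radius $R$ of Section 5.1. In the lower bounds they may also depend on the kernels.

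## 3 Population elements

### 3.1 Kernel embeddings

Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal G$, and $l$ a kernel on $(0,\infty)$ with RKHS $\mathcal H$. Write $k_x=k(\cdot,x)$ and $l_t=l(\cdot,t)$. The conditional mean embedding and the causal survival embedding are

$$m(x)=E[l_T\mid X=x],\qquad \mu=\int m\,dP_1 .$$

Under conditional exogeneity, $\mu$ embeds the survival distribution that the treated would have had under control (Muandet et al., 2021).

Let $\mathcal C_{XX}f=E[f(X)k_X]$, $\mathcal C_{TX}f=E[f(X)l_T]$ and $\mu_1=\int k_x\,dP_1(x)$. The regularised target is

$$\mu_\varepsilon=\mathcal C_{TX}(\mathcal C_{XX}+\varepsilon I)^{-1}\mu_1 .$$

### 3.2 The integral operator

Let $Lf=\int k(\cdot,x)f(x)\,dP_0(x)$ on $L^2(P_0)$. It acts on $\mathcal H$-valued functions coordinatewise. To $f\in L^2(P_0;\mathcal H)$ we associate the operator $[f]:\mathcal H\to L^2(P_0)$ given by $[f]h=\langle f(\cdot),h\rangle$. With $\mathcal S_r$ denoting the Schatten classes, $\|[f]\|_{\mathcal S_2}=\|f\|_2$.

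**Lemma 1.** *Assume A1 below and let $2\le r\le\infty$. If $[f]=L^{1/2-1/r}U$, then $\|f\|_r\le\|U\|_{\mathcal S_r}$. In particular, $\|L^cf\|_{p(c)}\le\|f\|_2$ for $0\le c\le1/2$ and scalar or $\mathcal H$-valued $f$.*

*Proof.* See the Appendix. ∎

## 4 Empirical estimates of causal survival embeddings

### 4.1 The ridge estimator

In a given sample of controls, let $D(t)$ count the observations censored at $t$, and $Y_+(t)$ those with $T_i^*>t$. Products below run over censoring times. The full sample gives

$$\hat G(t)=\prod_{v<t}\frac{Y_+(v)}{Y_+(v)+D(v)},\qquad W_i=\frac{\Delta_i}{\hat G(T_i^*)},\qquad \hat P\varphi=\frac1n\sum_{i=1}^nW_i\,\varphi(X_i,T_i^*).$$

The numbers $W_i/n$ are the Kaplan–Meier masses, so $\hat P1\le1$. Define $\hat{\mathcal C}_{XX}$ and $\hat{\mathcal C}_{TX}$ by replacing $E$ with $\hat P$, and let $\hat\mu_1=n^{-1}\sum_jk_{X_j^1}$. GM's estimator is

$$\hat\mu_\varepsilon=\hat{\mathcal C}_{TX}(\hat{\mathcal C}_{XX}+\varepsilon I)^{-1}\hat\mu_1 .$$

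### 4.2 A recursive estimator

Let $N=\lfloor n/3\rfloor$. From controls $2N+1,\dots,3N$ compute

$$w(t)=\prod_{v<t}\frac{1+Y_+(v)+D(v)}{1+Y_+(v)}.\tag{4.1}$$

This is the reciprocal of the Kaplan–Meier estimate of $G$ after adding one observation at infinity. For $i\le2N$ form the responses $V_i=\Delta_iw(T_i^*)\,l_{T_i^*}$. Given a step size $\eta\le1/2$, set $\hat m_0=0$ and

$$\hat m_i(x)=\hat m_{i-1}(x)+\eta\,k(x,X_i)\{V_i-\hat m_{i-1}(X_i)\}.$$

Our estimator is

$$\tilde\mu=\frac1n\sum_{j=1}^n\bar m(X_j^1),\qquad \bar m=\frac1N\sum_{i=N}^{2N-1}\hat m_i .$$

Its coefficients solve one triangular system, at cost $O(n^2)$. Its advantage is that, given $w$, the mean of $\hat m_i$ is exactly a polynomial in the unknown operator $L$ applied to the regression function of $V_i$. No empirical covariance operator has to concentrate.

## 5 Asymptotics of causal survival embeddings

### 5.1 Assumptions

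Fix $\alpha,\beta\ge0$, $q\in(0,\infty]$, $R\ge1$ and $s\in\{2,4\}$.

**A1.** The kernels are measurable, $k(x,x)\le1$, $l(t,t)\le1$, and $\mathcal G,\mathcal H$ are separable.

**A2.** The two samples are independent and each is i.i.d.

**A3.** $C$ is independent of $T$, and $\Delta$ is independent of $X$ given $T$.

This is the censoring model of Stute (1996) and of GM. It gives $P(\Delta=1\mid X,T)=G(T)$.

**A4.** $E\,G(T)^{-q}\le R^q$. For $q=\infty$, this means $G(T)\ge1/R$ almost surely.

For example, if $T$ and $C$ are exponential, the moment is finite exactly when $\theta<P(\Delta=1)$.

**A5.** $P_1\ll P_0$, and $g=dP_1/dP_0$ satisfies $g=L^\alpha g_\circ$ with $\|g_\circ\|_2\le R$.

For $\alpha=0$ this is the condition $g\in L^2(P_0)$ of GM's Theorem 3.

**A6.** $[m]=L^\beta U$ with $\|U\|_{\mathcal S_s}\le R$.

The case $s=2$ is the usual source condition for conditional mean embeddings (Li et al., 2022). The weaker case $s=4$ covers Assumption 4 of Muandet et al. (2021), which GM use. That assumption places $(x,x')\mapsto\langle m(x),m(x')\rangle$ in the range of $(L\otimes L)^\beta$. Equivalently, $[m][m]^*=L^\beta\Theta L^\beta$ with $\Theta\in\mathcal S_2$. Compressing $\Theta$ to the closed range of $L^\beta$ makes it positive, and Douglas' factorisation lemma then gives $[m]=L^\beta\Theta^{1/2}U'$ with $U'$ a contraction.

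Let $\mathcal P_s$ be the class of laws satisfying A2–A6, so that $\mathcal P_2\subset\mathcal P_4$.

### 5.2 Kaplan–Meier weights without positivity

Put $Q(t)=G(t)w(t)$. We write $E_w$ for expectation given the subsample that defines $w$; the generic pair $(X,T)$ is independent of that subsample.

**Lemma 2.** *Assume A2–A4 and let $0\le c\le a$. Let $\varphi$ take values in a separable Hilbert space, with $\|\varphi(x,t)\|\le|f(x)|$. Then*

*(a)* $E\|\hat P\varphi-E\varphi(X,T)\|\lesssim\delta_c\|f\|_{p(c)}$;

*(b)* $E\big\|E_w[(Q(T)-1)\varphi(X,T)]\big\|^2\lesssim\delta_c^2\|f\|_{p(c)}^2$;

*(c)* $E(Q(T)-1)^2\lesssim n^{-\theta}$;

*(d)* $E\|w^2G\|_{L^{1/(2c)}(F)}\lesssim n\delta_c^2$.

*Proof.* See the Appendix. ∎

### 5.3 Consistency and convergence rate

**Theorem 1 (Stochastic error of the ridge estimator).** *Under A1–A5, for all $n\ge1$ and $0<\varepsilon\le1$,*

$$E\|\hat\mu_\varepsilon-\mu_\varepsilon\|_{\mathcal H}\lesssim n^{-\gamma}\,\varepsilon^{-1/2-(a-\alpha)_+}.$$

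*For $\alpha=0$ the bound is sharp. Take $k(x,x')=xx'$ on $[0,1]$, $l$ Gaussian and $R$ sufficiently large. There are $c_*,\varepsilon_0>0$ such that, whenever $n^{-\theta}\le\varepsilon\le\varepsilon_0$, some law satisfying A2–A5 has*

$$P\big(\|\hat\mu_\varepsilon-\mu_\varepsilon\|_{\mathcal H}\ge c_*n^{-\gamma}\varepsilon^{-1/2-a}\big)\ge1/4 .$$

Since $n^{-\gamma}\varepsilon^{-1/2-a}=(n^\theta\varepsilon)^{-1/2-a}$, the condition $\varepsilon\ge n^{-\theta}$ only says that this quantity is at most one.

*Proof.* Let $\hat B=\hat{\mathcal C}_{TX}(\hat{\mathcal C}_{XX}+\varepsilon I)^{-1}$. Because $\hat P1\le1$,

$$\|\hat{\mathcal C}_{TX}f\|\le\hat P|f|\le(\hat Pf^2)^{1/2}=\|\hat{\mathcal C}_{XX}^{1/2}f\|,$$

so $\|\hat B\|\le\varepsilon^{-1/2}$. Put $g_\varepsilon=(\mathcal C_{XX}+\varepsilon I)^{-1}\mu_1$. Substituting $\mu_1=(\hat{\mathcal C}_{XX}+\varepsilon I)g_\varepsilon-(\hat{\mathcal C}_{XX}-\mathcal C_{XX})g_\varepsilon$ gives

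$$\hat\mu_\varepsilon-\mu_\varepsilon=\hat B(\hat\mu_1-\mu_1)+(\hat{\mathcal C}_{TX}-\mathcal C_{TX})g_\varepsilon-\hat B(\hat{\mathcal C}_{XX}-\mathcal C_{XX})g_\varepsilon .$$

The first term has expected norm at most $(n\varepsilon)^{-1/2}$. In $L^2(P_0)$ we have $g_\varepsilon=L(L+\varepsilon I)^{-1}g$, so Lemma 1 yields

$$\|g_\varepsilon\|_{p(a)}\le R\,\|L^{1+\alpha-a}(L+\varepsilon I)^{-1}\|\le R\,\varepsilon^{-(a-\alpha)_+}.$$

Apply Lemma 2(a) with $c=a$ to $g_\varepsilon(x)l_t$ and to $g_\varepsilon(x)k_x$. As $\delta_a=n^{-\gamma}$, the upper bound follows. Sharpness is proved in the Appendix. ∎

**Corollary 1 (Consistency).** *Assume A1–A5 with $\alpha=0$, and let $\mathcal G$ be dense in $L^2(P_0)$. Then $E\|\hat\mu_{\varepsilon_n}-\mu\|\to0$ whenever $\varepsilon_n\to0$ and $n^\theta\varepsilon_n\to\infty$.*

*Proof.* We have $\mu-\mu_\varepsilon=[m]^*\varepsilon(L+\varepsilon I)^{-1}g$, which tends to zero because $L$ is injective. ∎

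For bounded weights the requirement is $n\varepsilon_n\to\infty$, in place of GM's $n^{1/2}\varepsilon_n\to\infty$.

For the recursive estimator, define

$$\beta_*=\begin{cases}(2-4\alpha)\beta,& s=4,\ \ 1/4<\alpha<1/2,\ \ \beta<1/4,\\ \beta,&\text{otherwise.}\end{cases}$$

**Theorem 2 (Convergence rate).** *Assume A1. If $\beta>1/2$ and $\alpha<a$, take $\eta=\frac12N^{\gamma/(a+\beta)-1}$. Otherwise take $\eta=1/2$. Then, for all $n\ge3$,*

$$\sup_{\mathcal P_s}E\|\tilde\mu-\mu\|_{\mathcal H}^2\lesssim n^{-2\min(\kappa,\ \alpha+\beta_*)} .$$

For $q=\infty$ the exponent of the root mean squared error is $\min(1/2,\alpha+\beta_*)$. The exponent in (1.1) is at most $\min\{1/4,(\alpha+\beta)/3\}$, and at most $\alpha/2$ on the exceptional square. Ours is therefore at least twice as large.

*Proof.* Put

$$\Gamma=2N\eta\in[1,N],\quad \bar\alpha=\min(\alpha,\tfrac12),\quad c_0=\min(\alpha,a),\quad d=(\tfrac12-\alpha-\beta_*)_+ .$$

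Let $\phi_i(\lambda)=1-(1-\eta\lambda)^i$ and $g_i=\phi_i(L)g$. For $i\le2N$ we have $0\le\phi_i(\lambda)\le\min(1,\Gamma\lambda)$ on $[0,1]$, and hence

$$\|L^t\phi_i(L)\|\le\Gamma^{(-t)_+},\qquad t\ge-\tfrac12.\tag{5.1}$$

*Step 1: deterministic bounds.* Lemma 1 and (5.1) give

$$\|g\|_{p(\bar\alpha)}\le R,\qquad \|g_i\|_{p(c)}\le R\,\Gamma^{(c-\alpha)_+}\quad(0\le c\le\tfrac12).\tag{5.2}$$

We also have

$$\|\phi_i(L)m\|_{1/\bar\alpha}\lesssim\Gamma^d.\tag{5.3}$$

If $1/\bar\alpha\ge s$, this is Lemma 1 applied to the operator $L^{\bar\alpha+\beta-1/2}\phi_i(L)U$. Otherwise $s=4$ and $\bar\alpha>1/4$. In that case $\|\phi_i(L)m\|_2\le1$, and Lemma 1 gives $\|\phi_i(L)m\|_4\le R\,\Gamma^{(1/4-\beta)_+}$. Hölder's inequality between these two norms yields the exponent $(2-4\bar\alpha)(1/4-\beta)_+$, which equals $d$.

From now on $c$ is any number in $[0,a]$.

*Step 2: bias.* Let $V$ be a generic response. By A3,

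$$m^w(x):=E_w[V\mid X=x]=E_w[Q(T)l_T\mid X=x].$$

Taking expectations in the recursion shows that $f_i:=E_w\hat m_i$ equals $\phi_i(L)m^w$ in $L^2(P_0;\mathcal H)$. With $\bar g=N^{-1}\sum_{i=N}^{2N-1}g_i$, self-adjointness gives

$$E_w\tilde\mu-\mu=[m]^*(\bar g-g)+E_w[(Q(T)-1)\bar g(X)l_T].$$

The first term has norm at most $R^2\sup_{0\le\lambda\le1}\lambda^{\alpha+\beta}(1-\eta\lambda)^N\lesssim\Gamma^{-\alpha-\beta}$. By Lemma 2(b) and (5.2),

$$E\|E_w\tilde\mu-\mu\|^2\lesssim\Gamma^{-2(\alpha+\beta)}+\Gamma^{2(c-\alpha)_+}\delta_c^2.\tag{5.4}$$

*Step 3: pointwise variances.* Let $A=I-\eta\,\mathcal C_{XX}$, $k^{(t)}(x,x')=\langle A^tk_x,k_{x'}\rangle$ and $e_j=V_j-\hat m_{j-1}(X_j)$. Write $\{\xi\}_j$ for $\xi$ minus its conditional mean given $w$ and the first $j-1$ controls. The recursion gives

$$\hat m_j-f_j=A(\hat m_{j-1}-f_{j-1})+\eta\{k_{X_j}\otimes e_j\}_j,$$

and therefore

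$$\hat m_i(x)-f_i(x)=\eta\sum_{j=1}^i\big\{k^{(i-j)}(x,X_j)\,e_j\big\}_j.\tag{5.5}$$

For $0\le i<2N$ set

$$v_i(x)=E_w\|\hat m_i(x)-f_i(x)\|^2,\qquad \rho_i(x)=E_w[\|e_{i+1}\|^2\mid X_{i+1}=x].$$

The terms of (5.5) are orthogonal, so $v\le\mathcal K\rho$, where

$$(\mathcal K\rho)_i(x)=\eta^2\sum_{j=0}^{i-1}\int k^{(i-1-j)}(x,x')^2\rho_j(x')\,dP_0(x').$$

Each $k^{(t)}$ is symmetric, and

$$\eta^2\sum_{t\ge0}\int k^{(t)}(x,x')^2dP_0(x')=\eta^2\sum_{t\ge0}\langle k_x,\mathcal C_{XX}A^{2t}k_x\rangle\le\eta .$$

Let $|\cdot|_r$ be the $L^r$ norm on $\{0,\dots,2N-1\}\times\mathcal X$ for the product of the uniform law and $P_0$. By Schur's test, $\mathcal K$ has norm at most $\eta\le1/2$ for every $|\cdot|_r$, $1\le r\le\infty$.

Define

$$\sigma^2(x)=E_w[\|V\|^2\mid X=x],\quad u_i'(x)=\|\phi_i(L)(m^w-m)(x)\|^2,\quad u_i''(x)=\|\phi_i(L)m(x)\|^2 .$$

Given $w$, control $i+1$ is independent of $\hat m_i$. Hence

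$$\rho\le2\sigma^2+4u'+4u''+\mathcal K\rho.$$

The operator $(I-\mathcal K)^{-1}=\sum_t\mathcal K^t$ preserves positivity and has norm at most two. Thus $\rho\le\rho'+\rho''$, with

$$\rho'=(I-\mathcal K)^{-1}(2\sigma^2+4u'),\qquad \rho''=4(I-\mathcal K)^{-1}u''.$$

Since $\sigma^2(x)\le E_w[w(T)^2G(T)\mid X=x]$, Jensen's inequality and Lemma 2(d) give $E\|\sigma^2\|_{1/(2c)}\lesssim n\delta_c^2$. Lemma 1 with $r=1/c$, together with (5.1) and Lemma 2(c), gives

$$E|u'|_{1/(2c)}\le\Gamma^{1-2c}E\|m^w-m\|_2^2\lesssim\Gamma^{1-2c}n^{-\theta}\le n\delta_c^2.\tag{5.6}$$

Combining these bounds with (5.3),

$$E|\rho'|_{1/(2c)}\lesssim n\delta_c^2,\qquad |\rho''|_{1/(2\bar\alpha)}\lesssim\Gamma^{2d}.\tag{5.7}$$

*Step 4: variance due to the controls.* We have

$$\eta\int k^{(t)}(x,\cdot)\,dP_1(x)=\eta L(I-\eta L)^tg=g_{t+1}-g_t.$$

Integrating (5.5) and averaging over $i$ therefore telescopes:

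$$\int\bar m\,dP_1-E_w\tilde\mu=\frac1N\sum_{j=1}^{2N-1}\{h_j(X_j)e_j\}_j,\qquad h_j=g_{2N-j}-g_{(N-j)_+}.$$

Its second moment given $w$ is at most $N^{-2}\sum_j\int h_j^2\rho_{j-1}\,dP_0$. Note that $2/p(c)+2c=1$. Apply Hölder's inequality with index $c$ for $\rho'$ and index $\bar\alpha$ for $\rho''$. By (5.2) and (5.7),

$$E\Big\|\int\bar m\,dP_1-E_w\tilde\mu\Big\|^2\lesssim\Gamma^{2(c-\alpha)_+}\delta_c^2+n^{-1}\Gamma^{2d}.\tag{5.8}$$

*Step 5: variance due to the treated.* By independence of the samples,

$$E\Big\|\tilde\mu-\int\bar m\,dP_1\Big\|^2\le\frac1{nN}\sum_{i=N}^{2N-1}E\int g\,\|\hat m_i\|^2dP_0 .$$

Pointwise, $E_w\|\hat m_i\|^2\le2u_i'+(\mathcal K\rho')_i+2u_i''+(\mathcal K\rho'')_i$. Use Hölder's inequality with index $c_0$ for the first two terms and $\bar\alpha$ for the last two. The required norms of $g$ are at most $R$ by (5.2), since $c_0\le\bar\alpha$. From (5.3), (5.6), (5.7) and $\eta n\lesssim\Gamma$,

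$$E\Big\|\tilde\mu-\int\bar m\,dP_1\Big\|^2\lesssim n^{-1}\big(\Gamma^{1-2c_0}n^{-\theta}+\Gamma\delta_{c_0}^2+\Gamma^{2d}\big).\tag{5.9}$$

*Step 6: conclusion.* Suppose first that $\beta\le1/2$ or $\alpha\ge a$. Then $\Gamma=N$ and $\delta_{c_0}=n^{-\kappa}$. With $c=c_0$, the sum of (5.4), (5.8) and (5.9) is

$$\lesssim n^{-2(\alpha+\beta)}+n^{-2\kappa}+n^{-2\min(1/2,\,\alpha+\beta_*)}.$$

This proves the claim, because $\beta_*\le\beta$ and $\kappa\le1/2$.

Suppose next that $\beta>1/2$ and $\alpha<a$. Then $d=0$ and $\Gamma=N^{\gamma/(a+\beta)}\le n^\theta$, so (5.9) is $\lesssim1/n$. With $c=a$, the sum is

$$\lesssim\Gamma^{-2(\alpha+\beta)}+\Gamma^{2(a-\alpha)}n^{-2\gamma}+n^{-1}\lesssim n^{-2\kappa}.\qquad∎$$

### 5.4 Minimax lower bounds

**Theorem 3 (Lower bounds).** *Assume A1. Let $l$ be a Gaussian kernel on $(0,\infty)$, and let $R$ be sufficiently large, depending on $k,\alpha,\beta,q$.*

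*(a) If $k$ has a nonsingular $2\times2$ Gram matrix, there is $c_*>0$ such that, for all large $n$,*

$$\inf_{\check\mu}\ \sup_{\mathcal P_2}P\big(\|\check\mu-\mu\|_{\mathcal H}\ge c_*n^{-\kappa}\big)\ge1/8,$$

*where the infimum is over all estimators.*

*(b) If $k$ is a Gaussian kernel on a Euclidean space and $\alpha+\beta<1/2$, then for every $\epsilon>0$ the same statement holds with $\alpha+\beta+\epsilon$ in place of $\kappa$.*

*Proof.* We use two facts. First, a Gaussian kernel has arbitrarily large sets of points whose Gram matrix has spectrum in $[1/2,2]$: take the points far apart. In particular, there are finitely supported laws $\nu$ on $(0,\infty)$ whose embedding $\mu_\nu$ has arbitrarily small norm.

Second, let $P_0$ have masses $\pi_j>0$ on finitely many points $x_j$ with Gram matrix $K\succeq\lambda_0I$. Then $L$ is unitarily equivalent to $\operatorname{diag}(\pi)^{1/2}K\operatorname{diag}(\pi)^{1/2}\succeq\lambda_0\operatorname{diag}(\pi)$. Consequently

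$$\|L^{-\beta}m\|_2\le(\lambda_0\min_j\pi_j)^{-\beta}\|m\|_2,\qquad \|L^{-\alpha}g\|_2^2\le\lambda_0^{-2\alpha}\sum_j\pi_j^{1-2\alpha}g(x_j)^2.\tag{5.10}$$

The second bound holds for $\alpha\le1/2$, by the Löwner–Heinz inequality.

*Part (a), case $\alpha<a$.* Let $x_0,x_1$ have a nonsingular Gram matrix. Both covariate laws are supported on these points, with

$$P_0\{x_1\}=\pi:=(2n)^{-\gamma/(a+b)},\qquad P_1\{x_1\}=\omega:=\pi^{1/2+\alpha}.$$

Take $n$ so large that $\pi\le1/2$. Then A5 follows from (5.10). Set

$$(r,J)=\begin{cases}(\pi^{b-1/2},\ 1),&q\le1,\\ (1,\ \lceil\pi^{1-2b}\rceil),&q>1.\end{cases}$$

In both cases

$$r/\sqrt J\asymp\pi^{b-1/2},\qquad (\pi r)^{1+1/q}/J\le\pi^{(a+b)/\gamma}=1/(2n).\tag{5.11}$$

Choose $\nu$ with $\|\mu_\nu\|\le\pi^b$. Beyond its support choose $2J$ late times $t_{j,0},t_{j,1}$ whose Gram matrix has spectrum in $[1/2,2]$. For $z\in\{0,1\}^J$ define the law of $T$ as follows. Given $X=x_0$ it is $\nu$. Given $X=x_1$ it is $\nu$ with probability $1-r$, and uniform on $\{t_{j,z_j}:j\le J\}$ with probability $r$. Then $\|m\|_2\le\pi^b+r\sqrt{2\pi/J}\lesssim\pi^\beta$, so A6 holds with $s=2$ by (5.10).

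Let $C$ be independent of $(X,T)$ and take two values. With probability $u=(\pi r)^{1/q}$ it exceeds all the times above. Otherwise it lies between the support of $\nu$ and the late times. Then $E\,G(T)^{-q}\le2$, which gives A4.

Changing one coordinate of $z$ changes the law of one observed control by $\pi ru/J$ in total variation, and leaves the treated sample unchanged. By (5.11), the laws of the whole data set differ by at most $1/2$.

Given an estimator $\check\mu$, let $\hat z$ index the nearest of the targets $\mu^{(z)}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a $z$ under which the Hamming distance $\mathrm{Ham}(\hat z,z)$ has mean at least $J/4$. This distance is at most $J$, so it is at least $J/8$ with probability at least $1/8$. On that event

$$\|\check\mu-\mu^{(z)}\|\ge\tfrac12\|\mu^{(\hat z)}-\mu^{(z)}\|\ge\frac{\omega r}{2J}\sqrt{\mathrm{Ham}(\hat z,z)}\gtrsim\pi^{\alpha+b}\asymp n^{-\kappa}.$$

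*Part (a), case $\alpha\ge a$.* Now $\kappa=\gamma$. Let $P_0=P_1$ be the point mass at $x_1$. Then $L$ is the positive scalar $k(x_1,x_1)$, so A5 and A6 hold. If $q\le1$, repeat the construction with $\pi=\omega=J=1$ and $r=(2n)^{-\theta}$. If $q>1$, take no censoring and let $T$ have two values, the first with probability $1/2$ or $1/2+1/(4\sqrt n)$. The two data laws are within total variation $1/2$, and their targets differ by a constant multiple of $n^{-1/2}$.

*Part (b).* Take no censoring. Fix an integer $M\ge1/\epsilon$ and put $J=\lceil4n^{1+1/M}\rceil$. Choose points $x_0$ and $x_j,x_j'$, $1\le j\le J$, with Gram matrix at least $I/2$. For $z\in[1/3,2/3]^J$ set

$$P_0\{x_j\}=\frac{z_j}{2J},\qquad P_0\{x_j'\}=\frac{1-z_j}{2J},\qquad P_1\{x_j\}=J^{-1-\alpha},$$

and put the remaining mass of each law at $x_0$.

Fix a time $t_*$ and a law $\nu$ with $\|\mu_\nu\|\le J^{-\beta}/2$. Given $X=x_j$, $j\ge1$, let $T=t_*$ with probability $J^{-\beta}/(3z_j)$. In every other case draw $T$ from $\nu$. Since $g(x_j)\le6J^{-\alpha}$ for $j\ge1$ and $\|m\|_2\lesssim J^{-\beta}$, (5.10) gives A5 and A6. The target is

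$$\mu=\mu_\nu+\frac{J^{-\alpha-\beta}}3\Big(\frac1J\sum_j\frac1{z_j}\Big)(l_{t_*}-\mu_\nu),\qquad \|l_{t_*}-\mu_\nu\|\ge\tfrac12.$$

There are two laws on $[1/3,2/3]$ with the same first $M$ moments and different means of $1/z$. Indeed, take the normalised positive and negative parts of a finite difference of order $M+1$. Draw the $z_j$ independently from one law or the other.

The probability of each possible observation in the $j$th pair of points is affine in $z_j$. The two mixtures therefore agree on samples with at most $M$ controls in every pair. The remaining samples have probability at most $n^{M+1}/J^M\le1/4$, so the mixtures are within total variation $1/4$.

By Chebyshev's inequality, $J^{-1}\sum_j1/z_j$ converges in probability to different constants under the two priors. An estimator accurate to a small multiple of $J^{-\alpha-\beta}$ would thus distinguish the mixtures. Under one of them, its error is at least that multiple with probability at least $3/8-o(1)$. Finally, $J^{-\alpha-\beta}\gtrsim n^{-\alpha-\beta-\epsilon}$. ∎

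**Corollary 2 (Minimax rate).** *Let $l$ and $R$ be as in Theorem 3.*

1. *If $k$ is as in part (a) and $\alpha+\beta_*\ge\kappa$, then*
$$\inf_{\check\mu}\sup_{\mathcal P_s}E\|\check\mu-\mu\|_{\mathcal H}^2\asymp n^{-2\kappa}.$$
2. *If $k$ is Gaussian on a Euclidean space and $\beta_*=\beta$, which always holds for $s=2$, the minimax risk is $n^{-2\min(\kappa,\alpha+\beta)+o(1)}$. It is of order $1/n$ if and only if*
$$\alpha+\beta\ge\tfrac12\quad\text{and}\quad q\ge1\quad\text{and}\quad\alpha\ge\frac1{2q}.$$
*In that case $\tilde\mu$ attains it with $\eta=1/2$.*

*Proof.* Combine Theorems 2 and 3, and note that $\kappa=1/2$ exactly when $q\ge1$ and $\alpha\ge a$. ∎

## 6 Discussion

The lower bound shows how the two sampling mechanisms interact. A covariate group of mass $\pi$ among the controls can have mass $\pi^{1/2+\alpha}$ among the treated, while its events are observed only with probability $\pi^{1/q}$. Each mechanism can be harmless alone and the combination still be costly. For $q=2$, $\alpha=0$ and $\beta=1/2$, the rate is $n^{-1/2}$ without censoring, and the embedding of the control survival law is also estimable at rate $n^{-1/2}$. The counterfactual embedding has minimax rate $n^{-1/3}$.

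Some questions remain open. When $\alpha+\beta<\kappa$ we determine the exponent but not possible subpolynomial factors. For $s=4$, inside the square $1/4<\alpha<1/2$, $0<\beta<1/4$, our bounds match only if $\alpha+\beta_*\ge\kappa$. When $\beta>1/2$ and $\alpha<a$, the step size uses $\beta$ and $q$. Finally, we retain GM's censoring model, so $G$ does not depend on the covariates.

## Appendix: proofs of auxiliary results

### Proof of Lemma 1

We use the interpolation method of Stein (1956). The case $r=2$ is an identity, so let $r>2$.

Let $(\lambda_i,\chi_i)$ be the eigenpairs of $L$ with $\lambda_i>0$. The functions $\sqrt{\lambda_i}\chi_i$ are orthonormal in $\mathcal G$, so $\sum_i\lambda_i\chi_i(x)^2\le1$. By projection and Fatou's lemma, we may assume that the range of $U$ lies in the span of finitely many $\chi_i$. Write its singular value decomposition as $U=\sum_js_j\,u_j\otimes v_j$, normalised so that $\|U\|_{\mathcal S_r}=1$. For $\operatorname{Re}z=1$, Bessel's inequality gives

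$$\sum_j|(L^{z/2}u_j)(x)|^2\le\sum_i\lambda_i\chi_i(x)^2\le1.$$

This settles $r=\infty$.

For $r<\infty$, let $r'$ be the conjugate exponent and $\Phi$ a simple $\mathcal H$-valued function with $\|\Phi\|_{r'}=1$. Put

$$f_z=\sum_js_j^{r(1-z)/2}(L^{z/2}u_j)\,v_j,\qquad \Phi_z(x)=\|\Phi(x)\|^{r'(1+z)/2-1}\Phi(x).$$

The bilinear pairing $\int\langle f_z,\Phi_z\rangle dP_0$ is bounded and analytic on the strip $0\le\operatorname{Re}z\le1$. On the left boundary, $\|f_z\|_2=\|\Phi_z\|_2=1$. On the right boundary, $\|f_z\|_\infty\le1=\|\Phi_z\|_1$. At $z=1-2/r$ we recover $f$ and $\Phi$. The three-lines theorem and duality give $\|f\|_r\le1$.

The last assertion follows from $\|\cdot\|_{\mathcal S_r}\le\|\cdot\|_{\mathcal S_2}$. ∎

### Proof of Lemma 2

*Step 0: removing ties.* At each atom $t$ of $T$ or $C$, insert two adjacent intervals into the time axis, of lengths $P(T=t)$ and $P(C=t)$. Using independent uniform variables, spread the atom of $T$ over the first and that of $C$ over the second. The original times are functions of the new ones, and $\Delta$, $G(T)$ and A3 are preserved. So are $W_i$ and $w(T)$, because the factors of tied censorings telescope.

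We may thus assume that $S$ and $G$ are continuous. Put $H=SG$, $\Lambda_T=-\log S$ and $\Lambda_C=-\log G$, and let $Y(t)=\#\{i:T_i^*\ge t\}$. If $N_T$ and $N_C$ count observed events and censorings, then $M_T=N_T-\int Y\,d\Lambda_T$ and $M_C=N_C-\int Y\,d\Lambda_C$ are the usual counting-process martingales. We work with the right-continuous version of $Q$, which changes no integral against $F$ or $\Lambda_C$.

*Step 1: moments of $Q$.* Consider the sample of size $N$ that defines $w$, and let $\tau$ be its largest time. For an integer $j\ge1$ put

$$\Pi_j(t)=G(t)^j\prod_{v\le t}\Big(1+\frac{j\,dN_C(v)}{Y(v)}\Big),\qquad\text{so that } Q=\Pi_1.$$

Up to $\tau$, $d\Pi_j(t)=j\,\Pi_j(t-)\,dM_C(t)/Y(t)$. The stopped process is a bounded local martingale, hence a martingale with mean one.

Distinct censoring times have distinct values of $Y$. Moreover,

$$\prod_{y\ge1}\frac{(1+1/y)^j}{1+j/y}=j!,$$

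and every factor is at least one. Thus $Q^j\le j!\,\Pi_j$. Since $Q$ decreases after $\tau$,

$$EQ(t)^j\le j!,\qquad EQ(\tau)^j\le j!.\tag{A.1}$$

By Doob's inequality, each moment of $Q_*=\sup_tQ(t)$ is bounded uniformly in $N$, $F$ and $G$.

The variable $Y(t)$ is binomial with parameters $N$ and $H(t)$. As $y^{-2}\le6/\{(y+1)(y+2)\}$ for $y\ge1$, we get $E[Y(t)^{-2};Y(t)>0]\le6/(NH(t))^2$. Also, $H(\tau)$ is the minimum of $N$ uniform variables. Cauchy–Schwarz and (A.1) now give

$$E\Big[\frac{Q(t)^2}{Y(t)};\,Y(t)>0\Big]\le\frac{12}{NH(t)},\qquad E[Q(\tau)^2H(\tau)]\le\frac7N.\tag{A.2}$$

*Step 2: a second-moment bound for $w$.* Suppose that $I(\varphi):=E[\|\varphi(X,T)\|^2/G(T)]$ is finite. Put $\bar\varphi(t)=E[\varphi\mid T=t]$ and $\Psi(t)=\int_t^\infty\bar\varphi\,dF$. Cauchy–Schwarz gives

$$\|\Psi(t)\|^2\le S(t)\int_t^\infty\|\bar\varphi\|^2dF.$$

Since $d\Lambda_C/G=d(1/G)$, Fubini's theorem then gives

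$$\int\frac{\|\Psi\|^2}{H}\,d\Lambda_C\le I(\varphi).\tag{A.3}$$

Now write

$$\int(Q-1)\bar\varphi\,dF=\int_0^\tau\Psi\,dQ+\int_\tau^\infty\{Q(t)-Q(\tau)\}\bar\varphi(t)\,dF(t).$$

By the martingale isometry, (A.2) and (A.3), the first term has second moment at most $12I(\varphi)/N$. The squared norm of the second term is at most

$$Q(\tau)^2S(\tau)\int_\tau^\infty\|\bar\varphi\|^2dF\le Q(\tau)^2H(\tau)I(\varphi).$$

Hence

$$E\Big\|\int(Q-1)\bar\varphi\,dF\Big\|^2\lesssim I(\varphi)/n.\tag{A.4}$$

*Step 3: a second-moment bound for $\hat P$.* In this step $Y$, $M_T$ and $\tau$ refer to the full control sample. We have $1/\hat G(T_i^*)=w^{(-i)}(T_i^*)$, where $w^{(-i)}$ is (4.1) computed from the other $n-1$ controls. By (A.1), for nonnegative $\zeta$,

$$E[W_1\zeta(X_1,T_1^*)]\le E\zeta(X,T),\qquad E[W_1^2\zeta(X_1,T_1^*)]\le2E\frac{\zeta(X,T)}{G(T)}.\tag{A.5}$$

Given all the pairs $(T_i^*,\Delta_i)$, the summands of $\hat P(\varphi-\bar\varphi)$ are independent, and they are centred by A3. Thus $E\|\hat P(\varphi-\bar\varphi)\|^2\le2I(\varphi)/n$.

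Let $\hat F=1-\hat S$ be the Kaplan–Meier estimator of $F$. Put $\psi=\Psi/S$ and

$$\Xi(t)=\int_0^t\bar\varphi\,d\hat F+\hat S(t)\psi(t),\qquad t\le\tau.$$

Then

$$\hat P\bar\varphi-E\varphi=\Xi(\tau)-\Xi(0)-\hat S(\tau)\psi(\tau).$$

From $d\psi=(\psi-\bar\varphi)\,d\Lambda_T$ we obtain $d\Xi=(\bar\varphi-\psi)\hat S(t-)\,dM_T/Y$. So $\Xi$ is a purely discontinuous local martingale, with jumps $n^{-1}W_i(\bar\varphi-\psi)(T_i^*)$. By (A.5),

$$E\|\Xi(\tau)-\Xi(0)\|^2\le\frac2n\int\frac{\|\bar\varphi-\psi\|^2}{G}\,dF\le\frac{18}nI(\varphi).$$

For the last inequality, monotonicity of $G$ gives

$$\frac{\|\psi(t)\|}{\sqrt{G(t)}}\le\frac1{S(t)}\int_t^\infty\frac{\|\bar\varphi\|}{\sqrt G}\,dF,$$

and Hardy's inequality in the variable $S(t)$ yields $\int\|\psi\|^2G^{-1}dF\le4I(\varphi)$.

Finally, $\hat S(\tau)=0$ if the largest observation is an event. If it is the censored observation $i$, then $\hat S(\tau)=w^{(-i)}(T_i^*)/n$. Censored times have subdistribution $H\,d\Lambda_C$. Summing over $i$ and using (A.1) and (A.3),

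$$E\|\hat S(\tau)\psi(\tau)\|^2\le\frac2n\int\frac{\|\psi\|^2}{G^2}H\,d\Lambda_C\le\frac2nI(\varphi).$$

Altogether,

$$E\|\hat P\varphi-E\varphi\|^2\lesssim I(\varphi)/n.\tag{A.6}$$

*Step 4: parts (a) and (b).* If $q=\infty$, then $c=0$ and $I(\varphi)\le R\|f\|_2^2$, so (A.4) and (A.6) suffice.

Otherwise let $u=n^{-1/(1+q)}$, $\varphi_1=\varphi\,1\{G\ge u\}$ and $\varphi_2=\varphi-\varphi_1$. Since $1/(2c)\ge q$, A4 gives, for every $v>0$,

$$\|1/\max(G,v)\|_{L^{1/(2c)}(F)}\le R^{2cq}v^{2cq-1},\qquad P(G(T)\le v)\le(Rv)^q.\tag{A.7}$$

By Hölder's inequality,

$$I(\varphi_1)/n\lesssim n^{-1}u^{2cq-1}\|f\|_{p(c)}^2=\delta_c^2\|f\|_{p(c)}^2,$$

$$E\|\varphi_2\|\lesssim u^{q(1/2+c)}\|f\|_{p(c)}=\delta_c\|f\|_{p(c)}.$$

Apply (A.6) and (A.4) to $\varphi_1$. In (a), the contribution of $\varphi_2$ is at most $2E\|\varphi_2\|$ by (A.5). In (b), its root mean square is at most $\sqrt3\,E\|\varphi_2\|$, by Minkowski's inequality and $E(Q(t)-1)^2\le3$.

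*Step 5: part (c).* Keep the same $u$, with $u=1/R$ if $q=\infty$, and return to the sample defining $w$. By (A.2),

$$E(Q(t\wedge\tau)-1)^2\le\frac{12}N\int_0^t\frac{d\Lambda_C}H.$$

The $F$-integral of this over $\{G\ge u\}$ is at most $12/(Nu)$. The $F$-integral of $(Q(t)-Q(t\wedge\tau))^2$ over the same set is at most $Q(\tau)^2H(\tau)/u$. The complement contributes at most $3P(G(T)<u)$. Hence

$$E(Q(T)-1)^2\lesssim(nu)^{-1}+P(G(T)<u)\lesssim n^{-\theta}.$$

*Step 6: part (d).* If $q=\infty$, then $w^2G\le RQ_*^2$ almost everywhere for $F$, and we are done.

Otherwise, $w$ is nondecreasing and constant after $\tau$, so

$$w^2G=Qw\le Q_*^2/\max(G,G(\tau)).$$

By (A.7), $S(t)\le(RG(t))^q$, and so $H(\tau)\le R^qG(\tau)^{1+q}$. Using (A.7) once more,

$$\|w^2G\|_{L^{1/(2c)}(F)}\lesssim Q_*^2\,H(\tau)^{-\xi},\qquad \xi=\frac{1-2cq}{1+q}\in[0,1).$$

The minimum of $N$ uniform variables satisfies $EH(\tau)^{-t}=O(N^t)$ for each $t\in[0,1)$. Since $Q_*$ has bounded moments of all orders, Hölder's inequality bounds the expectation by a constant times $n^\xi=n\delta_c^2$. ∎

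### Proof of the sharpness statement in Theorem 1

Let $\pi=\varepsilon$ if $q\ge1$, and $\pi=n^{-\theta}$ if $q<1$. Put $u=\pi^{1/q}$ and $h=\frac14\sqrt{\pi/(nu)}$. Then

$$h\le\pi/4,\qquad h/\varepsilon=\tfrac14n^{-\gamma}\varepsilon^{-1/2-a}.$$

Fix $t_0<t_1$. For $z\in\{\pi/2,\ \pi/2+h\}$, let $(X,T)$ equal $(\sqrt\varepsilon,t_0)$, $(\sqrt\varepsilon,t_1)$ and $(1,t_1)$ with probabilities $1-\pi$, $\pi-z$ and $z$. Independently, let $C$ exceed $t_1$ with probability $u$ and lie in $(t_0,t_1)$ otherwise. Let $P_1$ be the point mass at $\sqrt\varepsilon$. For $\varepsilon\le1/2$ we have $g\le2$, and A2–A5 hold.

For the linear kernel,

$$\mu_\varepsilon(t_0)=\sqrt\varepsilon\;\frac{E[X\,l(T,t_0)]}{2\varepsilon+z(1-\varepsilon)}.$$

The numerator of the fraction is at least $\sqrt\varepsilon/2$, and its derivative in $z$ lies in $[0,1]$. The denominator lies in $[2\varepsilon,3\varepsilon]$, and its derivative is at least $1/2$. Therefore

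$$\frac{\partial}{\partial z}\mu_\varepsilon(t_0)\le\frac1{2\sqrt\varepsilon}-\frac1{36\varepsilon}\le-\frac1{72\varepsilon}\qquad\text{for }\varepsilon\le36^{-2}.$$

The two values of $\mu_\varepsilon$ are thus at distance at least $h/(72\varepsilon)$ in $\mathcal H$.

The estimator $\hat\mu_\varepsilon$ uses the controls only through $(T_i^*,\Delta_i,\Delta_iX_i)$. For one such triple, the $\chi^2$ divergence between the two laws is $4uh^2/\pi=1/(4n)$. By Pinsker's inequality, the laws of the $n$ triples are within total variation $1/2$. Under one of them, the error is at least $h/(144\varepsilon)$ with probability at least $1/4$. ∎
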